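# The Largest Possible Gain of Class Similarity over Black-Box Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction (CP) turns a classifier into a set predictor that covers the true label with probability $1-\alpha$. Fargion, Dabah and Tirer showed that these sets often shrink when labels are penalized for being dissimilar to the predicted class, and they left the optimal choice of similarity matrix open. This paper determines the most that any choice can be worth. We compare the best symmetric similarity matrix, chosen with knowledge of the data distribution, with the best black-box procedure, which sees the classifier's outputs and $n$ i.i.d. calibration samples but not its embeddings. Both must attain the same marginal coverage, and the similarity-based sets always contain the predicted class. For $C\ge5$ classes and $\alpha\le1/4$, the worst-case ratio of their average set sizes is
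$$1+\Theta\Big(\min\Big\{C,\sqrt{C^3/(\alpha n)}\Big\}\Big).$$
When $C\ll\alpha n\ll C^3$, the ratio is asymptotic to $\frac1{2\sqrt e}\sqrt{C^3/(\alpha n)}$. The upper bound comes from a new full conformal procedure and holds for every score function. The sharp constant is attained, on a constructed example, by the cosine similarity of Fargion et al. with the LAC score. Thus a similarity matrix has only order $C^2$ entries, but in the worst case it takes order $C^3/\alpha$ calibration samples to replace it.

## 1 Introduction

Conformal Prediction (CP) (Vovk et al., 2005) outputs a set of labels that contains the true one with a prescribed probability. Among methods with this guarantee, those with smaller average set size are preferred.

Fargion et al. (2026) proposed a simple way to reduce this size. They add to the score of a label $y$ the penalty $\lambda(1-M_{y,\hat y(x)})$, where $\hat y(x)$ is the predicted class and $M$ is a class similarity matrix. In their model-agnostic variant, $M$ encodes a partition of the classes. In their model-specific variant (MS-CS), it holds the cosine similarities of the centered class means in the network's feature space. They analyze the partition penalty near $\lambda=0$, find that MS-CS gives the smallest sets in experiments, and suggest optimizing $M$ as future work.

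How far can this program go? The unpenalized score is not an informative reference for that question, since a poor score can be repaired in many ways. Moreover, the calibration set itself shows which classes the model confuses. We therefore measure a similarity matrix against the best procedure that has the same classifier outputs and calibration set, but no similarity information.

The answer is governed by the quantity
$$\rho:=\sqrt{\frac{C^3}{\alpha n}} .$$
Counting the entries of $M$ suggests that its advantage should vanish after about $C^2$ samples. Uniform convergence, followed by a correction that restores exact coverage, guarantees this only after about $C^4$ samples. For fixed $\alpha$, the true order is $C^3$.

**Summary of our main contributions.** Throughout, $C\ge5$, $\alpha\le1/4$, the samples are i.i.d., and similarity-based sets contain the predicted class.

- We give a black-box procedure with finite-sample coverage whose average size is within a factor $1+5\rho$ of the best symmetric similarity matrix, for every score and distribution. The matrix is held to the same coverage level, with no slack.
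- For $C\ll\alpha n\ll C^3$, we sharpen this factor to $(1+o(1))\rho/(2\sqrt e)$.
- In the same range, we construct examples on which MS-CS beats every valid black-box procedure by the factor $(1-o(1))\rho/(2\sqrt e)$. No other similarity matrix can therefore improve on the largest gain of MS-CS, even in the leading constant.
- We prove a lower bound of matching order for all other sample sizes.

## 2 Related Work

**Class structure in CP.** The closest work is Fargion et al. (2026), whose family of penalties is our benchmark. Their efficiency theorem gives the sign of a derivative at $\lambda=0$, for a partition and with population quantiles. It does not bound the size of the gain. Ding et al. (2023) and Octadion et al. (2026) share information between classes, and Han et al. (2026) prove lower bounds on the number of labels needed under distribution shift. These three works concern class-conditional coverage.

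**Size-optimal prediction sets.** The LAC score is optimal when the softmax equals the true conditional distribution (Sadinle et al., 2019). Ohn (2026) develops a minimax theory for conformal highest-density sets under smoothness assumptions. Without such assumptions, one competes with a fixed family of sets (Scott and Nowak, 2006; Yang and Kuchibhotla, 2025; Gao et al., 2025). For a family of VC dimension $d$, this approach compares with the best set at a coverage level that is higher by about $\sqrt{d/n}$. Here $d$ is of order $C^2$. Removing the slack by occasionally returning all labels costs order $C^2/\sqrt n$ labels at fixed $\alpha$. Our bound is smaller by a factor $\sqrt C$.

**Borrowed techniques.** We calibrate a randomized loss as in conformal risk control (Angelopoulos et al., 2024), inside full CP. The max–min formula in Section 4 is modeled on isotonic regression. Exponential noise as a source of stability comes from perturbed-leader algorithms (Kalai and Vempala, 2005) and differential privacy. The lower bounds use the missing-mass idea (Good, 1953; Ehrenfeucht et al., 1989) and Assouad's method.

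**Summary.** We know of no earlier result that determines the worst-case value of a similarity matrix at equal coverage, either in order or in the leading constant.

## 3 Preliminaries on Conformal Prediction

Let $(X,Y)\sim P$ take values in $\mathcal X\times[C]$. A fixed classifier has softmax vector $\hat\pi(x)$ and prediction $\hat y(x)$, and $s(x,y)$ is a fixed real-valued score. Any randomness in the score is treated as part of $x$. The LAC score is $1-\hat\pi_y(x)$. The $n$ calibration pairs and the test pair are i.i.d. from $P$. We assume $C\ge5$, $n\ge1$ and $0<\alpha\le1/4$.

Split CP returns $\{y:s(x,y)\le\hat q\}$, where $\hat q$ is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score, or $\infty$ if this rank exceeds $n$. It covers the test label with probability at least $1-\alpha$ (Vovk et al., 2005).

**Definition 3.1.** A *similarity rule* is a map
$$x\mapsto\{\hat y(x)\}\cup\{y:\ s(x,y)+\lambda(1-M_{y,\hat y(x)})\le q\},$$
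where $M$ is a real symmetric matrix, $\lambda\ge0$ and $q\in\mathbb R\cup\{\infty\}$. Let $\mathrm{OPT}(P)$ be the infimum of the expected set size over random triples $(M,\lambda,q)$ that are independent of the test pair and give coverage at least $1-\alpha$ under $P$.

The triple may depend on $P$, on the network and on the calibration set. Hence $\mathrm{OPT}(P)$ is a lower bound for both variants of Fargion et al., under any tuning that preserves coverage.

Always including $\hat y(x)$ is a mild convention. Suppose that $s(x,\cdot)$ is minimized at $\hat y(x)$ and that $M_{a,y}\le M_{a,a}=1$. Then a penalized set that omits $\hat y(x)$ is empty, which has probability at most $\alpha$. So the convention multiplies the average size by at most $1/(1-\alpha)$.

**Definition 3.2.** A *black-box procedure* knows the functions $\hat\pi$ and $s$. It maps the calibration set, the test input and a random seed to a set $\mathcal C(X)\subseteq[C]$. It is *valid* if $\mathbb P(Y\in\mathcal C(X))\ge1-\alpha$ for every $P$. The *largest gain of class similarity* is
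$$R(C,n,\alpha):=\sup_{\mathcal X,\hat\pi,s}\ \inf_{\text{valid }\mathcal C}\ \sup_P\ \frac{\mathbb E|\mathcal C(X)|}{\mathrm{OPT}(P)} .$$

All proofs appear in Appendix A.

## 4 Limiting the Gain from Class Similarity

We bound $R$ from above by constructing a procedure. Put $m=n+1$ and give the test point the index $m$.

**Cells and marks.** A *candidate* is a pair $(i,y)$ with $i\in[m]$ and $y\ne\hat y(X_i)$. Its *cell* is the unordered pair $\{\hat y(X_i),y\}$. There are $N=\binom C2$ cells, and each point has at most one candidate in each cell.

Sort each cell by increasing score $s(X_i,y)$, breaking ties by i.i.d. uniform tags attached to the points. Every similarity rule then accepts a prefix of each cell. A labeling $\mathbf y\in[C]^m$ *marks* the candidates of the form $(i,y_i)$.

**Inclusion probabilities.** Consider a cell with positions $1,\dots,L$. Let $F_{-r}(k,k']$ count the marks in positions $k+1,\dots,k'$, ignoring position $r$. For $\theta\ge0$, define the *deficit* of position $r$ by
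$$\xi_r(\theta):=\max_{0\le k<r}\ \min_{r\le k'\le L}\big\{k'-k-\theta F_{-r}(k,k']\big\}.$$
If a mark earns $\theta$ and a position costs $1$, the deficit is the loss from forcing the prefix to reach $r$.

We forgive a random amount of deficit. Fix $\tau,\sigma>0$, let $U$ be uniform on $[0,1]$, and let $T$ be an independent standard exponential variable. Set
$$Z:=1+\tau U+\sigma T,\qquad p_r(\theta):=\mathbb P(Z\ge\xi_r(\theta)).$$
The following properties hold.

- **(P1)** $p_r(\theta)$ does not depend on the label of the point that owns position $r$.
- **(P2)** $p_r(\theta)$ is continuous and nondecreasing in $\theta$. Adding a mark cannot decrease it.
- **(P3)** Removing one mark decreases $p_r(\theta)$ by at most $e^{\theta/\sigma}-1$.

The first two are immediate. For (P3), removing a mark raises $\xi_r$ by at most $\theta$. Memorylessness of $T$ gives $\mathbb P(Z\ge\xi+\theta)\ge e^{-\theta/\sigma}\mathbb P(Z\ge\xi)$, so the decrease is at most $1-e^{-\theta/\sigma}\le e^{\theta/\sigma}-1$.

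The next lemma is the main tool. It shows that these probabilities compete with every prefix, for every arrangement of the marks.

**Lemma 4.1.** *Let $\theta\ge0$, $\mu=\theta e^{\theta/\sigma}$ and $v\in\{0,\dots,L\}$. Let $B$ be the number of marks after position $v$. Let $G$ be the number of unmarked positions $r\le v$ with exactly one mark in $(r,v]$. Then*
$$\sum_{r}p_r(\theta)+\mu\sum_{r\text{ marked}}(1-p_r(\theta))\ \le\ v+\mu B+\mathbb EZ+\mu\min\{1,G/\tau\}+2(e^{\theta/\sigma}-1)v .$$

**Calibration.** Define $\theta_0$ by $\theta_0e^{\theta_0/\sigma}=C/\alpha$. Extend $p_r$ to $[0,\theta_0+1]$ by
$$p_r(\theta_0+t):=t+(1-t)p_r(\theta_0),\qquad 0\le t\le1 .$$
Properties (P1) and (P2) persist, and (P3) holds on the whole interval with the bound $\Gamma:=e^{\theta_0/\sigma}-1$.

Write $p_{i,y}(\mathbf y,u)$ for the value at candidate $(i,y)$ under labeling $\mathbf y$, and put
$$\mathrm{vol}(\mathbf y,u):=\sum_{(i,y)}p_{i,y}(\mathbf y,u),\qquad \mathrm{miss}(\mathbf y,u):=\sum_{(i,y)\text{ marked}}\big(1-p_{i,y}(\mathbf y,u)\big).$$
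Let $u(\mathbf y)$ be the smallest $u$ with $\mathrm{miss}(\mathbf y,u)\le\alpha m$. It exists because $\mathrm{miss}(\mathbf y,\cdot)$ is continuous and vanishes at $\theta_0+1$.

The procedure always includes $\hat y(X_m)$. For every other label $y$, it forms $\mathbf y=(Y_1,\dots,Y_n,y)$ and includes $y$ with probability $p_{m,y}(\mathbf y,u(\mathbf y))$.

**Proposition 4.2.** *The procedure is valid for all $\tau,\sigma>0$.*

To state the size guarantee, let $c_n=(1-1/n)^{n-1}$, with $c_1=1$. Note that $c_n\le1$ and $c_n\to1/e$.

**Theorem 4.3.** *Let $0<\eta\le1$, and define $z$ by $ze^z=\rho/\eta$. Run the procedure with $\tau=2\sqrt{c_n}\,\rho n/C^2$ and $\sigma=\eta\rho n/C^2$. Then, for every classifier, score and distribution,*
$$\frac{\mathbb E|\mathcal C(X)|}{\mathrm{OPT}(P)}\le1+\frac{\sqrt{c_n}}2\rho+2(e^z-1)+\rho\Big(\frac\eta2+\frac1{2\sqrt C}+\frac\rho C\Big).$$

**Discussion.** The leading term balances two costs. Let $V$ be the average size of a competing rule. Extending every cell by $\tau/2$ positions on average costs about $C^2\tau/(4n)$ labels per test point. In exchange, the coverage lost to labels beyond the last observed mark is at most about $(V-1)/(e\tau)$. Lost coverage can always be recovered at a price of $C/\alpha$ labels per unit, by occasionally returning every label.

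The two resulting costs have a product of order $\rho^2$ when $V=2$, whatever the value of $\tau$. The cubic dependence thus combines $C^2$ cells with a price of coverage proportional to $C$. The exponential part of $Z$ handles cells that contain many noisy marks.

## 5 Attaining the Limit with Model-Specific Class Similarity

We now show that Theorem 4.3 is tight. Write the logits of a network as $Wh(x)$, and let $\bar h_c$ be the mean of the features $h(x)$ over the training samples of class $c$. MS-CS takes $M_{a,y}$ to be the cosine of the angle between $\bar h_a-\bar h$ and $\bar h_y-\bar h$, where $\bar h$ is the average of the class means. It then applies split CP to the penalized score. Denote its output, with $\hat y(x)$ added, by $\mathcal C^{MS}(x)$.

Cosine similarities are expressive enough for our purpose. This is so even arbitrarily close to the regular simplex of class means that arises under neural collapse (Papyan et al., 2020).

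**Lemma 5.1.** *Let $t_{a,y}=t_{y,a}$ be real numbers for $a\ne y$. For every sufficiently small $\varepsilon>0$, there are $\lambda>0$ and a basis $g_1,\dots,g_C$ of $\mathbb R^C$ whose centered cosine matrix satisfies*
$$\lambda(1-M_{a,y})=1/\varepsilon-t_{a,y}\qquad(a\ne y).$$
*As $\varepsilon\to0$, the norms of the centered vectors tend to $1$, and $M_{a,y}\to-1/(C-1)$ for $a\ne y$.*

Our main example consists of networks that compute the same logits and differ only in the basis of their last hidden layer. The basis records which confusions occur, and a black-box procedure cannot see it.

**Theorem 5.2.** *Consider any sequence of triples $(C,n,\alpha)$ with $\rho\to\infty$ and $\rho/C\to0$. For all sufficiently late triples there is a classifier, equipped with the LAC score, and a finite family of instances with the following property. Each instance consists of a distribution, a network that computes this classifier, one correctly classified training sample per class, and a fixed $\lambda$. For every valid black-box procedure, some instance satisfies*
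$$\mathbb E|\mathcal C(X)|\ \ge\ (1-o(1))\,\frac{\rho}{2\sqrt e}\ \mathbb E|\mathcal C^{MS}(X)| .$$
*Both methods use $n$ calibration samples at level $\alpha$, and the $o(1)$ term does not depend on the procedure.*

A simpler example covers large calibration sets.

**Proposition 5.3.** *For all $C\ge5$, $n\ge1$ and $\alpha\le1/4$, we have $R(C,n,\alpha)\ge1+\min\{1,\rho\}/78$.*

Together with Section 4, these results determine the largest gain.

**Theorem 5.4.** *There is an absolute constant $c>0$ such that, for all $C\ge5$, $n\ge1$ and $\alpha\le1/4$,*
$$1+c\min\{C,\rho\}\ \le\ R(C,n,\alpha)\ \le\ 1+5\min\{C,\rho\}.$$
*Along any sequence of such triples with $\alpha n/C\to\infty$ and $\alpha n/C^3\to0$,*
$$R(C,n,\alpha)=\frac{1+o(1)}{2\sqrt e}\sqrt{\frac{C^3}{\alpha n}} .$$

**Discussion.** There are three regimes. While $\alpha n=O(C)$, a similarity matrix can save a factor of order $C$, which is the most possible. For $C\ll\alpha n\ll C^3$, its largest gain decreases as $n^{-1/2}$ but still diverges. For $\alpha n\gg C^3$, no matrix improves on our procedure by more than a factor $1+O(\rho)$, which tends to $1$.

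For scale, $C=100$, $n=2000$ and $\alpha=0.05$ correspond to the CIFAR-100 experiments of Fargion et al. These values give $\rho=C$, while $C^3/\alpha=2\cdot10^7$.

These are worst-case statements. The example in Theorem 5.2 places the relevant information in the features and uses a large $\lambda$, so it does not predict the gain on a particular trained network. Our procedure also extends every cell on easy distributions. It establishes the limit and is not meant to replace LAC in practice.

## 6 Conclusion

We determined the largest factor by which a class-similarity penalty can beat the best black-box procedure at equal marginal coverage. We found its order at every sample size, and its leading constant for $C\ll\alpha n\ll C^3$. In that range, the cosine similarity of class means already attains the limit. Two questions remain: the exact value when $\alpha n$ is comparable to $C$ or at least of order $C^3$, and the corresponding limit for the number of semantic groups in the prediction set.

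## References

- A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
- T. Ding, A. N. Angelopoulos, S. Bates, M. I. Jordan, R. J. Tibshirani. Class-conditional conformal prediction with many classes. NeurIPS, 2023.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
- A. Fargion, L. Dabah, T. Tirer. Enhancing conformal prediction via class similarity. ICML, 2026. arXiv:2511.19359.
- C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.
- I. J. Good. The population frequencies of species and the estimation of population parameters. Biometrika, 1953.
- W. Han, L. Qu, T. Zhou, Z. Li, L. Liang. The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088, 2026.
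- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- O. Octadion, N. Yudistira, Y. Nakashima. Predicted class correction: conformal thresholds for classes with no calibration data. arXiv:2610.25349, 2026.
- I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.
- V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. JASA, 2019.
- C. Scott, R. Nowak. Learning minimum volume sets. JMLR, 2006.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
- Y. Yang, A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. JASA, 2025.

## A Proofs

### A.1 Proof of Lemma 4.1

If $\theta=0$, then $\xi_r=r$, so $\sum_rp_r\le\mathbb EZ$ and the claim holds. Assume $\theta>0$ and put $\phi=e^{-\theta/\sigma}$, so that $\mu\phi=\theta$.

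Let $F(k)$ count the marks among the first $k$ positions, and let $H(k)=\theta F(k)-k$. For $x\ge0$, let $k_x$ be the largest $k$ with $H(k)\ge\max H-x$. From the definition of the deficit,
$$\xi_r=\max_{k<r}H(k)-\max_{k\ge r}H(k)+\theta\,\mathbb I\{r\text{ marked}\}.$$
For $x\ge0$, the difference of the two maxima is at most $x$ exactly when $r\le k_x$. Therefore
$$\sum_rp_r\le\mathbb Ek_Z. \tag{1}$$

**Marks inside the prefix.** We claim that
$$\Delta:=\sum_{r\le v,\ r\text{ marked}}\mathbb P(\xi_r>1+\tau U)\le\min\{1,G/\tau\}+2v/\theta. \tag{2}$$
Suppose that a marked $r\le v$ has $d$ marks in $(r,v]$. Choosing $k'=v$ in the definition gives $\xi_r\le v-\theta d$. So at most $\lceil v/\theta\rceil$ of these marks have a positive deficit. If $v>\theta$, this number is at most $2v/\theta$, and (2) follows.

If $v\le\theta$, only the last mark $r\le v$ can have a positive deficit. If there is no such mark, then $\Delta=0$. Otherwise let $r'$ be the preceding mark, or $0$ if there is none, so that $G=r-r'-1$. Choose $k'=r$. For $k<r'$, the expression defining $\xi_r$ is at most $r-\theta\le0$. For $k\ge r'$, it is at most $r-r'$. Hence $\xi_r\le G+1$, which proves (2).

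**Splitting the noise.** The event $\{\sigma T\ge\theta\}$ has probability $\phi$. Conditionally on it, $Z-\theta$ has the unconditional law of $Z$. The expected number of marks with $\xi_r\le Z$ is then $\mathbb EF(k_Z)$.

On the complementary event, $U$ is still uniform and $Z\ge1+\tau U$. The expected number of such marks is then at least $F(v)-\Delta$. Thus
$$\sum_{r\text{ marked}}p_r\ge\phi\,\mathbb EF(k_Z)+(1-\phi)(F(v)-\Delta).$$
Multiply by $\mu$, subtract (1), and use $H(k_Z)\ge H(v)-Z$:
$$\mu\sum_{r\text{ marked}}p_r-\sum_rp_r\ \ge\ \mathbb EH(k_Z)+\mu(1-\phi)(F(v)-\Delta)\ \ge\ \mu F(v)-v-\mathbb EZ-\mu(1-\phi)\Delta .$$
By (2), $\mu(1-\phi)\Delta\le\mu\min\{1,G/\tau\}+2(1/\phi-1)v$. The total number of marks is $F(v)+B$, so rearranging gives the lemma. ∎

### A.2 Proof of Proposition 4.2

Let $\mathbf Y$ be the true labeling of all $m$ points. The construction of $u(\mathbf Y)$ is symmetric in the tagged points. Given these points, the test label is missed with probability $1-p_{m,Y_m}(\mathbf Y,u(\mathbf Y))$ if $Y_m\ne\hat y(X_m)$, and with probability $0$ otherwise. By exchangeability, the miscoverage equals $\mathbb E[\mathrm{miss}(\mathbf Y,u(\mathbf Y))]/m\le\alpha$. ∎

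### A.3 Proof of Theorem 4.3

Put $\mu_0=C/\alpha$. Since $\mu_0/\sigma=\rho/\eta$, we have $\theta_0/\sigma=z$ and $\Gamma=e^z-1$.

**Step 1: a bound for every labeling.** Fix a nonrandom similarity rule. Let $v_j$ be the length of its prefix in cell $j$, and let $S=\sum_jv_j$. For a labeling $\mathbf y$, let $B(\mathbf y)$ count the marks outside these prefixes. Let $G_j(\mathbf y)$ be the quantity $G$ of Lemma 4.1 in cell $j$.

We claim that there is $\mu(\mathbf y)\in[0,\mu_0]$, not depending on the rule, such that
$$\mathrm{vol}(\mathbf y,u(\mathbf y))\le(1+2\Gamma)S+N\,\mathbb EZ+\mu_0\sum_j\min\{1,G_j(\mathbf y)/\tau\}+\mu(\mathbf y)\big(B(\mathbf y)-\alpha m\big). \tag{3}$$
Write $u=u(\mathbf y)$ and consider three cases.

- If $u=0$, sum Lemma 4.1 over the cells with $\theta=0$, and take $\mu(\mathbf y)=0$.
- If $0<u\le\theta_0$, continuity gives $\mathrm{miss}(\mathbf y,u)=\alpha m$. Sum the lemma with $\theta=u$, and take $\mu(\mathbf y)=ue^{u/\sigma}$.
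- If $u=\theta_0+t$ with $t>0$, put $m_0=\mathrm{miss}(\mathbf y,\theta_0)$. Then $(1-t)m_0=\alpha m$, so $t\le(m_0-\alpha m)/(\alpha m)$. There are fewer than $Cm$ candidates, and hence $\mathrm{vol}(\mathbf y,u)\le\mathrm{vol}(\mathbf y,\theta_0)+\mu_0(m_0-\alpha m)$. Sum the lemma with $\theta=\theta_0$, and take $\mu(\mathbf y)=\mu_0$.

**Step 2: the hypothesized test label.** Let $\mathbf Y^{i\to y}$ be $\mathbf Y$ with its $i$-th label replaced by $y$. By exchangeability and (P1),
$$\mathbb E|\mathcal C(X)|=1+\frac1m\,\mathbb E\sum_{(i,y)}p_{i,y}\big(\mathbf Y,u(\mathbf Y^{i\to y})\big).$$
Let $\mathbf Y'$ be one of the labelings $\mathbf Y^{i\to y}$ with the largest value of $u$, and call this value $\bar u$. By (P2), the sum is at most $\mathrm{vol}(\mathbf Y,\bar u)$.

Passing from $\mathbf Y$ to $\mathbf Y'$ removes at most one mark and adds at most one. A cell has at most $m$ candidates, so (P2) and (P3) give
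$$\mathrm{vol}(\mathbf Y,\bar u)\le\mathrm{vol}(\mathbf Y',\bar u)+m\Gamma .$$
The same change raises $B$ by at most $1$ and affects $G_j$ in at most two cells. Applying (3) to $\mathbf Y'$ yields
$$\mathrm{vol}(\mathbf Y,\bar u)\le(1+2\Gamma)S+N\,\mathbb EZ+\frac{\mu_0}\tau\sum_jG_j(\mathbf Y)+\mu(\mathbf Y')\big(B(\mathbf Y)-\alpha m\big)+3\mu_0+m\Gamma. \tag{4}$$

**Step 3: expectations.** Take any random similarity rule with coverage at least $1-\alpha$ and expected size $V\ge1$. Average (4) over a copy of this rule that is independent of all $m$ points. Neither the left side nor $\mu(\mathbf Y')$ depends on the rule.

The average $\bar B$ of $B(\mathbf Y)$ over the rule is a sum of $m$ i.i.d. variables in $[0,1]$, each with mean at most $\alpha$. Therefore
$$\mathbb E\big[\mu(\mathbf Y')(\bar B-\alpha m)\big]\le\mu_0\,\mathbb E(\bar B-\mathbb E\bar B)_+\le\tfrac12\mu_0\sqrt{\alpha m}.$$
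Also, $\mathbb ES=m(V-1)$.

To bound $\sum_jG_j$, condition on the rule and on the tagged point $i$, and consider an accepted candidate $(i,y)$. The other $n$ points independently place a mark later in the same prefix, each with some common probability $p$. Exactly one does so with probability $np(1-p)^{n-1}\le c_n$. Hence $\mathbb E\sum_jG_j\le c_nm(V-1)$.

Combining these estimates gives
$$\mathbb E|\mathcal C(X)|\le V+(V-1)\Big(2\Gamma+\frac{c_nC}{\alpha\tau}\Big)+\frac Nm\Big(1+\frac\tau2+\sigma\Big)+\Gamma+\frac C{2\sqrt{\alpha m}}+\frac{3C}{\alpha m}.$$
Since $N/m\le C^2/(2n)$, our choices of $\tau$ and $\sigma$ give
$$\frac{c_nC}{\alpha\tau}=\frac{\sqrt{c_n}}2\rho,\qquad \frac{N\tau}{2m}\le\frac{\sqrt{c_n}}2\rho,\qquad\frac{N\sigma}m\le\frac{\eta\rho}2,\qquad\frac C{2\sqrt{\alpha m}}\le\frac\rho{2\sqrt C},$$
and
$$\frac Nm+\frac{3C}{\alpha m}\le\frac{\alpha\rho^2}{2C}+\frac{3\rho^2}{C^2}\le\frac{\rho^2}C .$$
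Divide by $V\ge1$ and let $V$ approach $\mathrm{OPT}(P)$. ∎

### A.4 Proof of Lemma 5.1

Let $A$ have diagonal entries $1$ and off-diagonal entries $\varepsilon t_{a,y}$. Put $\omega=A^{-1}\mathbf 1$ and $\nu=\mathbf 1^\top\omega$. As $\varepsilon\to0$, we have $\omega\to\mathbf 1$ and $\nu\to C$. So for small $\varepsilon$, the matrix $A$ is positive definite, $\omega$ has positive entries, and $\nu>1$. Define
$$M=\frac{\nu A-\mathbf 1\mathbf 1^\top}{\nu-1},\qquad\lambda=\frac{\nu-1}{\nu\varepsilon}.$$
Then $M$ has unit diagonal, and $\lambda(1-M_{a,y})=1/\varepsilon-t_{a,y}$ for $a\ne y$.

By Cauchy–Schwarz, $(\mathbf 1^\top x)^2=(\omega^\top Ax)^2\le\nu\,x^\top Ax$, with equality exactly for multiples of $\omega$. Thus $M$ is positive semidefinite, and its kernel is spanned by $\omega$.

Choose unit vectors $b_1,\dots,b_C\in\mathbb R^C$ with Gram matrix $M$, and a unit vector $b_0$ orthogonal to all of them. Set $g_c=\omega_cb_c+b_0$. Since $\sum_c\omega_cb_c=0$, the centered vectors are $\omega_cb_c$, and their cosine matrix is $M$.

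If $\sum_c\beta_cg_c=0$, then $\sum_c\beta_c=0$ and $(\beta_c\omega_c)_c\in\ker M$. The latter makes $\beta$ constant, so $\beta=0$. Hence the $g_c$ form a basis. The stated limits follow from the formulas for $\omega$ and $M$. ∎

### A.5 Proof of Theorem 5.2

The assumptions imply $C\to\infty$ and $n\to\infty$. Set
$$K=\big\lfloor(C/\rho)^{1/3}\big\rfloor,\qquad d=\Big\lceil\frac{K\rho}{2\sqrt e}\Big\rceil,\qquad w=\frac C{e\alpha nd},\qquad\gamma=2\sqrt{\frac{\alpha\log C}n}.$$
Then $K\to\infty$ and $Kd/C\to0$.

**The classifier.** For each class $a$, list the labels $a+1,\dots,a+\lfloor(C-1)/2\rfloor$ modulo $C$. Cut this list into as many disjoint *panels* of $d$ labels as fit, and call $a$ their *anchor*. Each unordered pair of classes occurs at most once as an anchor and a member of one of its panels.

The inputs are $x_c$ for each class $c$, and $x_{D,\ell}$ for each panel $D$ and level $\ell\in[K]$. Their softmax vectors are as follows.

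- At $x_c$, each label $y\ne c$ gets $1/(4C)$, and $c$ gets the rest.
- At $x_{D,\ell}$, each $y\in D$ gets $(1+1/\ell)/(4C)$. Every other label except the anchor gets $1/(4C)$, and the anchor gets the rest.

The remainder is always at least $1/2$, so the predicted class is $c$ or the anchor, respectively.

**The distributions.** Give each panel $K$ *slots*, and let $J$ be the total number of slots. There are $(1+o(1))C^2/(2d)$ panels, so
$$J\sim\frac{\sqrt e\,C^2}\rho,\qquad\frac Jn\sim\frac{\sqrt e\,\alpha\rho}C=\sqrt{\frac{e\alpha C}n},\qquad JwK\to2,\qquad\frac K{nw}\to0. \tag{5}$$
In particular, $\gamma=o(J/n)$ and $J/n=o(\alpha)$.

An instance assigns to each slot $g$ of a panel $D$ a pair $(y_g,\ell_g)\in D\times[K]$. Its distribution is the sum of three parts.

1. Each pair $(x_{D,\ell},\text{anchor of }D)$ has mass $w$.
2. Each slot $g$ of $D$ adds mass $1/n$ to $(x_{D,\ell_g},y_g)$.
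3. The first two parts have total mass $\zeta=Jw+J/n=o(1)$. The rest is split equally among the inputs $x_c$. Given $x_c$, each label $y\ne c$ has probability
$$\kappa=\frac{\alpha-\gamma}{(1-\zeta)(C-1)}\sim\frac\alpha C,$$
and $c$ has the remaining probability.

Below, a bar denotes the average over instances, with the pairs $(y_g,\ell_g)$ independent and uniform.

**The networks.** Suppose that $y$ belongs to a panel with anchor $a$ and is chosen by at least one slot of that panel. Set $t_{a,y}=t_{y,a}=1-(1+1/\ell)/(4C)$, where $\ell$ is the largest level among those slots. Set all other thresholds to $0$. Apply Lemma 5.1 with a small $\varepsilon\le1$, and let $Q$ be the matrix with columns $g_1,\dots,g_C$.

Use the logits $f(x)=\log(4C\hat\pi(x))$, the features $h(x)=Qf(x)$ and the last layer $W=Q^{-1}$. The training set is $\{(x_c,c)\}_{c\in[C]}$. Each $f(x_c)$ is the same positive multiple of the $c$-th coordinate vector. So the class means are proportional to the $g_c$, and MS-CS uses exactly the matrix $M$ of Lemma 5.1. We take $\lambda$ from that lemma as well.

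**The size of MS-CS.** Let $\mathcal C^*(x)$ contain the labels whose penalized score is at most $1/\varepsilon$. It consists of $\hat y(x)$ and the labels $y\ne\hat y(x)$ with $s(x,y)\le t_{\hat y(x),y}$. In other words, beyond the predicted class, each slot $g$ of $D$ contributes the label $y_g$ at the inputs $x_{D,\ell}$ with $\ell\le\ell_g$.

Thus $\mathcal C^*$ misses only the wrong labels at the inputs $x_c$, whose total mass is $\alpha-\gamma$. Each input $x_{D,\ell}$ has mass at most $w+K/n$. By (5),
$$\overline{\mathbb E|\mathcal C^*(X)|}\le1+\Big(w+\frac Kn\Big)\frac{J(K+1)}2=2+o(1).$$

If $\mathcal C^*$ misses at most $\alpha n-2$ calibration samples, then $\hat q\le1/\varepsilon$, and so $\mathcal C^{MS}\subseteq\mathcal C^*$. Bernstein's inequality states that
$$\mathbb P\big(\mathrm{Bin}(n,\beta)\ge\beta n+t\big)\le\exp\Big(-\frac{t^2}{2\beta n+2t/3}\Big).$$
With $\beta=\alpha-\gamma$ and $t=\gamma n-2$, it bounds the probability of the opposite event by $\exp(-(\gamma n-2)^2/(2\alpha n))=C^{-2+o(1)}$. Hence
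$$\overline{\mathbb E|\mathcal C^{MS}(X)|}\le2+o(1). \tag{6}$$

**The size of a black-box procedure.** Fix a valid procedure and draw the instance at random. In this part, expectations include that draw. For the analysis, record which slot, if any, generated each calibration sample. Call a slot *unseen* if it generated none.

Condition on the calibration set, these records and the procedure's seed. The pairs $(y_g,\ell_g)$ of the unseen slots remain independent and uniform, because the likelihood does not involve them.

Let $U_D$ be the number of unseen slots of $D$, and put $\pi_n=(1-1/n)^n\le1/e$. Then $\mathbb EU_D=K\pi_n$. Two given slots are both unseen with probability $(1-2/n)^n\le\pi_n^2$, so $\mathrm{Var}(U_D)\le K$.

Let $f_D$ be the fraction of the pairs $(y,\ell)\in D\times[K]$ with $y\in\mathcal C(x_{D,\ell})$. The probability that the test pair comes from an unseen slot of $D$ and is missed equals
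$$\frac1n\mathbb E[U_D(1-f_D)]\ge\frac1n\Big(K\pi_n(1-\mathbb Ef_D)-\sqrt K\Big).$$

Define
$$S_0=\frac{1-\zeta}C\sum_c\mathbb E|\mathcal C(x_c)|,\qquad S_1=wdK\sum_D\mathbb Ef_D .$$
Then $S_0+S_1\le\overline{\mathbb E|\mathcal C(X)|}$. The miscoverage at the inputs $x_c$ is at least $\alpha-\gamma-\kappa S_0$. Adding the unseen slots and using validity gives
$$\alpha\ \ge\ \alpha-\gamma-\kappa S_0+\frac Jn\big(\pi_n-K^{-1/2}\big)-\frac{\pi_n}{nwd}S_1 .$$
Here $\pi_n/(nwd)\le\alpha/C$, $\kappa\sim\alpha/C$, $\pi_n\to1/e$ and $\gamma=o(J/n)$. Therefore, by (5),
$$\overline{\mathbb E|\mathcal C(X)|}\ge(1-o(1))\frac C\alpha\cdot\frac J{en}=(1-o(1))\frac\rho{\sqrt e}. \tag{7}$$
Some instance has a ratio of sizes at least as large as the ratio of the averages in (7) and (6). ∎

### A.6 Proof of Proposition 5.3

Put $h=\lfloor(C-1)/4\rfloor\ge C/8$, $w=1/(2Ch)$ and $\gamma=\min\{1,\rho\}/13$. Use the classifier of A.5 and the LAC score, with one level and a single panel of $2h$ labels per anchor. Split each panel into $h$ pairs. An instance declares one label of each pair *good* and the other *bad*.

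Each of the $C$ inputs $x_{D,1}$ has mass $w$. The remaining mass $1-Cw\ge1/2$ is split equally among the $x_c$. Define $\kappa$ by
$$\kappa\Big[(1-Cw)(C-1)+\frac{1-\gamma}2\Big]=\alpha,$$
so that $\kappa\le2\alpha/(C-1)$.

Given $x_c$, each wrong label has probability $\kappa$. Given $x_{D,1}$, each good label of $D$ has probability $\kappa(1+\gamma)$, and each bad label has probability $\kappa(1-\gamma)$. At every input, the predicted class takes the remaining probability, which is at least $1/2>\kappa$.

Let $\mathcal C^*$ return the predicted class, together with the good labels of $D$ at $x_{D,1}$. As in A.5, this is a similarity rule. Its miscoverage is exactly $\alpha$ and its average size is $3/2$. Hence $\mathrm{OPT}(P)\le3/2$.

For any procedure, define
$$\Lambda(\mathcal C):=\mathbb E|\mathcal C(X)|+\frac{\mathbb P(Y\notin\mathcal C(X))-\alpha}\kappa=\frac{1-\alpha}\kappa+\sum_{x,y}P(x)\Big(1-\frac{P(y\mid x)}\kappa\Big)\mathbb P(y\in\mathcal C(x)).$$
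The rule $\mathcal C^*$ minimizes every summand, and $\Lambda(\mathcal C^*)=3/2$. Relative to $\mathcal C^*$, each omitted good label and each included bad label at an input $x_{D,1}$ adds $w\gamma$.

Consider two instances that differ in one pair. Their one-sample Kullback–Leibler divergence is
$$2w\kappa\gamma\log\frac{1+\gamma}{1-\gamma}\le8w\kappa\gamma^2.$$
Also, $nw\kappa\le n\alpha/(C(C-1)h)\le10/\rho^2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, so their calibration laws are within total variation distance $\sqrt{40\gamma^2/\rho^2}\le1/2$.

Averaged over the instances, each of the $2Ch$ decisions about panel labels is therefore wrong with probability at least $1/4$. A valid procedure has $\mathbb E|\mathcal C(X)|\ge\Lambda(\mathcal C)$. So on some instance,
$$\mathbb E|\mathcal C(X)|\ge\frac32+\frac{2Ch\,w\gamma}4=\frac32+\frac\gamma4 .$$
Dividing by $3/2$ gives $R\ge1+\gamma/6$. ∎

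### A.7 Proof of Theorem 5.4

**Upper bound.** Returning all labels shows that $R\le C$. If $\rho\le C$, apply Proposition 4.2 and Theorem 4.3 with $\eta=1$. Since $e^z-1\le ze^z=\rho$, we obtain
$$R\le1+\rho\Big(\frac12+2+\frac12+\frac1{2\sqrt5}+1\Big)\le1+5\rho .$$

**The sharp constant.** The two limit conditions are equivalent to $\rho/C\to0$ and $\rho\to\infty$. They imply $C,n\to\infty$, and so $c_n\to1/e$.

Take $\eta=(\log\rho)^{-1/2}$ in Theorem 4.3. Then $z\sim\log\rho$ and $e^z=\rho/(\eta z)=o(\rho)$. Hence $R\le(1+o(1))\rho/(2\sqrt e)$.

Conversely, $\mathcal C^{MS}$ is a random similarity rule with coverage at least $1-\alpha$. So $\mathbb E|\mathcal C^{MS}(X)|\ge\mathrm{OPT}(P)$, and Theorem 5.2 gives the reverse inequality.

**Lower bound.** Since $1/(2\sqrt e)>1/4$, there is an absolute constant $K_0\ge8$ such that $R\ge\rho/4$ whenever $K_0\le\rho\le C/K_0$. Otherwise a sequence of counterexamples would contradict the sharp asymptotics. In this range, $R-1\ge\rho/8$.

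If $\min\{C,\rho\}\le2K_0^2$, Proposition 5.3 gives $R-1\ge\min\{C,\rho\}/(156K_0^2)$.

The only remaining case has $C>2K_0^2$ and $\rho>C/K_0$. Increase $n$ until $\rho\le C/K_0$ for the first time. Each increment divides $\rho$ by at most $\sqrt2$, so the new value is at least $C/(2K_0)\ge K_0$. A procedure may ignore samples, so $R$ is nonincreasing in $n$. Therefore $R-1\ge C/(16K_0)$ at the original $n$. ∎
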